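# Generalized cross-validation selects among exponentially many models at the Gaussian rate under a fourth-moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares prediction with random design when the candidate models are misspecified, large and numerous. For Gaussian data, Leeb (2008) proved that generalized cross-validation (GCV) is close to the conditional prediction error outside an event of exponentially small probability. We remove Gaussianity in two ways. First, the Gaussian bound holds, up to constants, for all data satisfying a Hanson–Wright inequality, for every sample size and model dimension. Second, suppose only that quadratic forms satisfy a variance bound and that the model dimensions are at most a fixed fraction of the sample size $n$. Then the minimizer of GCV over a family $\mathcal M$ is optimal, and its prediction error is correctly estimated, up to a relative error of order $\sqrt{\log(\#\mathcal M+1)/n}$. This is the Gaussian rate. It holds although GCV need not be uniformly consistent under this assumption, as an example with exponential variables shows.

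## 1. Introduction

A search over subsets of explanatory variables can involve far more models than observations, and the good models may use a sizeable fraction of the degrees of freedom. In such a search, a criterion must be reliable far out in its tails: an event that is very rare for one model will occur for some model. It is therefore natural to fear that guarantees derived for Gaussian samples say little about other data. We show that this fear is justified for the simultaneous *evaluation* of all models by GCV, but not for the *selection* of a model.

### 1.1. Earlier results

Let $\rho^2(m)$ be the prediction error of a model $m$ with $|m|$ regressors, conditional on the sample. Using the exact distribution found by Breiman and Freedman (1983), Leeb (2008, Theorems 3.2 and 3.4) proved an exponential inequality and deduced that
$$
\max_{m\in\mathcal M_n}|\mathrm{GCV}(m)-\rho^2(m)|=O_p\left(\sqrt{\frac{\log(\#\mathcal M_n+1)}{n(1-r_n)^3}}\right),\qquad r_n=\max_{m\in\mathcal M_n}\frac{|m|}{n}, \tag{1}
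$$
for Gaussian data with bounded response variance, whenever this rate tends to zero. Leeb (2009, Theorem 3.1) allowed an intercept and bounded the probability that the log-ratio of estimated to true error exceeds $\epsilon$ in absolute value by $6\exp[-(n-|m|)\epsilon^2/(8\epsilon+64)]$. Both papers suggest, without proof, that Gaussianity is inessential.

Non-Gaussian results mostly concern one set of regressors and a varying ridge penalty. Patil et al. (2021) proved that GCV is consistent uniformly in the penalty. Stark and Dörnemann (2026) obtained the rate $O_p(n^{-1/2})$ for positive penalties under four moments. Cheng and Montanari (2024), for the risk, and Misiakiewicz and Saeed (2024), also for GCV, gave finite-sample bounds under Hanson–Wright-type conditions. Their bounds contain logarithmic factors and have polynomially small exceptional probabilities, so they do not cover exponentially many models. Zhu and Lu (2026) found large-deviation rates for the noise-averaged risk of a correct model whose i.i.d. regressors have a bounded density and satisfy a log-Sobolev inequality.

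### 1.2. New results

Theorem 3.1 gives the bound $C\exp[-c(n-|m|)\epsilon^2]$ under the Hanson–Wright inequality. It has no logarithmic loss, allows discrete data and lets $|m|/n$ approach one. In particular, it extends (1).

Theorem 3.2 requires only a fourth-moment condition. It shows that neither $\mathrm{GCV}(m)$ nor $\rho^2(m)$ falls much below its nominal value, and that $\rho^2(m)$ cannot be inflated unless $\mathrm{GCV}(m)$ is inflated too. These statements hold with Gaussian-type exceptional probability. Outliers can thus spoil a model, but GCV then avoids that model. We know of no earlier guarantee of this kind for models whose dimension is proportional to $n$.

The proofs build on several known ideas. We add observations one at a time while decreasing a ridge penalty, as in the martingale argument of Cheng and Montanari (2024); see also von Soosten and Warzel (2019). We control extreme eigenvalues by the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). That lower tails need few moments is a theme of Koltchinskii and Mendelson (2015) and Oliveira (2016). The main new steps are a trace recursion whose errors are summable without a logarithm (Lemma A.2) and a proof that outliers move the fit in a direction almost orthogonal to its error (Lemma A.6).

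### 1.3. Outline

Section 2 gives the setting and Section 3 the results. Section 4 contains three examples that mark their limits. Proofs are in the Appendix.

## 2. Setting of the analysis

We observe $n$ independent copies of square-integrable variables $(y,x_1,x_2,\dots)$, which need not be centered. A model $m$ is a set of $|m|<n-1$ regressors, collected in a vector $x_m$. We assume that $Ex_mx_m'$ is nonsingular and that
$$\sigma^2(m)=\min_\theta E(y-x_m'\theta)^2>0,$$
and we write $\theta_m$ for the minimizer. Let $\hat\theta_m$ be the least-squares estimator (of minimal norm, if not unique) and $\mathrm{RSS}(m)$ its residual sum of squares. With $(y,x)$ independent of the sample, put
$$
\rho^2(m)=E[(y-x_m'\hat\theta_m)^2\mid\text{sample}],\qquad
\mathrm{GCV}(m)=\frac{n\,\mathrm{RSS}(m)}{(n-|m|)^2},\qquad
\bar\rho^2(m)=\frac{n\,\sigma^2(m)}{n-|m|}.
$$
The nominal error $\bar\rho^2(m)$ takes the place of $E\rho^2(m)$, which can be infinite for non-Gaussian data.

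Our assumptions concern the standardized vector
$$
w=w(m)=\begin{pmatrix}v\\ z\end{pmatrix},\qquad v=\frac{y-x_m'\theta_m}{\sigma(m)},\qquad z=(Ex_mx_m')^{-1/2}x_m,
$$
which satisfies $Eww'=I$. We use one of the following conditions, required for all symmetric $B$ and all $t>0$:
$$\operatorname{Var}(w'Bw)\le K\|B\|_F^2, \tag{Q}$$
$$P(|w'Bw-\operatorname{tr}B|>t)\le2\exp\left[-\frac1K\min\left\{\frac{t^2}{\|B\|_F^2},\frac{t}{\|B\|}\right\}\right]. \tag{HW}$$
Here $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms. Condition (HW) implies (Q) with a larger $K$.

**Remark 2.1.** (i) Suppose that $y$ and all $x_j$ lie in the closed linear span of $1,\xi_1,\xi_2,\dots$, where the $\xi_i$ are independent with mean zero and variance one. A quadratic form in $w(m)$ is then a quadratic form in $(1,\xi_1,\dots)$ with the same matrix norms. Hence (Q) holds for every model with $K=4\sup_iE\xi_i^4$. If the $\xi_i$ are uniformly sub-Gaussian, (HW) holds for every model (Rudelson and Vershynin, 2013). Covariances and regression coefficients are unrestricted. In particular, (Q) covers all nine combinations of distributions simulated by Leeb (2008).

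(ii) Independent factors are not needed. For centered $w$, convex concentration implies (HW) (Adamczak, 2015), and log-concavity implies (Q) with a universal $K$ (Letwin, 2026). By the Cauchy–Schwarz inequality, (Q) also holds whenever $z$ satisfies it and $Ev^4$ is bounded. This allows nonlinear and heteroskedastic responses.

## 3. Theoretical analysis

Define the relative deviations
$$
\delta_G(m)=\frac{\mathrm{GCV}(m)}{\bar\rho^2(m)}-1,\qquad
\delta_\rho(m)=\frac{\rho^2(m)}{\bar\rho^2(m)}-1,\qquad
\delta_v(m)=\frac1n\sum_{t=1}^nv_t^2-1,
$$
where $v_t$ is the value of $v$ in the $t$th observation. A superscript $+$ denotes the positive part.

### 3.1. Finite-sample results

**Theorem 3.1.** *Suppose that $w(m)$ satisfies (HW). There are $c,C>0$, depending only on $K$, such that for $0<\epsilon\le1$,*
$$P\big(\max\{|\delta_G(m)|,|\delta_\rho(m)|\}>\epsilon\big)\le C\exp[-c(n-|m|)\epsilon^2].$$

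The order of the exponent is optimal, since $\mathrm{RSS}(m)/\sigma^2(m)$ is $\chi^2_{n-|m|}$ for Gaussian data. Replacing $\epsilon$ by $\min\{1,\epsilon(1-|m|/n)/(2\sigma^2(m))\}$ gives the absolute-error bound in Theorem 3.2 of Leeb (2008), up to constants.

The next result is our main theorem.

**Theorem 3.2.** *Suppose that $w(m)$ satisfies (Q) and that $|m|\le rn$, where $r<1$. There are $c,C>0$, depending only on $K$ and $r$, such that for $0<\epsilon\le1$, with probability at least $1-C\exp[-cn\epsilon^2]$,*
$$
-\epsilon\le\delta_G(m)\le\epsilon+C\delta_v(m)^+
\qquad\text{and}\qquad
-\epsilon\le\delta_\rho(m)\le\epsilon+C\delta_G(m)^+. \tag{2}
$$

Tails beyond the fourth moment enter (2) only through the scalar average $\delta_v(m)$. For model selection, that average has to be controlled for just one model.

**Corollary 3.3.** *Let every member of a finite family $\mathcal M$ satisfy the assumptions of Theorem 3.2, and let $\hat m$ minimize GCV over $\mathcal M$. For $0<\epsilon\le1$,*
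$$
\rho^2(\hat m)\le(1+\epsilon)\min_{m\in\mathcal M}\rho^2(m)
\qquad\text{and}\qquad
\left|\frac{\mathrm{GCV}(\hat m)}{\rho^2(\hat m)}-1\right|\le\epsilon
$$
*outside an event of probability at most $C\,\#\mathcal M\exp[-cn\epsilon^2]+C/(n\epsilon^2)$. The constants depend only on $K$ and $r$.*

The polynomial term is not multiplied by $\#\mathcal M$. Neither least squares nor GCV has been modified for robustness.

### 3.2. Approximation results

**Theorem 3.4.** *Let $\mathcal M_n$ be finite non-empty families with GCV minimizers $\hat m_n$. Let $r_n$ be as in (1), and suppose that*
$$b_n=\sqrt{\frac{\log(\#\mathcal M_n+1)}{n(1-r_n)}}\to0.$$
*The following statements hold uniformly over all distributions for which every $w(m)$, $m\in\mathcal M_n$, satisfies the indicated condition with a fixed $K$.*

(i) *Under (HW),*
$$\max_{m\in\mathcal M_n}\left|\frac{\mathrm{GCV}(m)}{\rho^2(m)}-1\right|=O_p(b_n).$$

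(ii) *Under (Q) and $\sup_nr_n<1$, the same maximum is at most $O_p(b_n)+C\max_{m\in\mathcal M_n}\delta_v(m)^+$.*

(iii) *Under the assumptions of either (i) or (ii),*
$$
\frac{\rho^2(\hat m_n)}{\min_{m\in\mathcal M_n}\rho^2(m)}=1+O_p(b_n),\qquad
\frac{\mathrm{GCV}(\hat m_n)}{\rho^2(\hat m_n)}=1+O_p(b_n).
$$

Since $\bar\rho^2(m)\le Ey^2/(1-r_n)$, the relative rate $b_n$ corresponds to the absolute rate in (1) when $Ey^2$ is bounded. Part (iii) extends the selection result of Leeb (2008, Corollary 3.5). For $r_n$ bounded away from one, it requires only (Q) and $\log\#\mathcal M_n=o(n)$.

### 3.3. Other model selectors

The $S_p$ criterion and the auxiliary criterion of Leeb (2008) equal GCV times a non-random factor $1+O(1/(n-|m|))$. Our bounds are trivial for $\epsilon<(n-|m|)^{-1/2}$, so all results hold for these criteria too.

AIC, FPE, AICc and BIC, on the exponential scale, are also non-random multiples of GCV. The distortions described in Section 3.3 of that paper therefore persist under (HW). For example, $\mathrm{FPE}(m)=\rho^2(m)(1-|m|^2/n^2)(1+O_p(b_n))$ uniformly over $\mathcal M_n$.

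## 4. Examples

### 4.1. Three scenarios

In the first two examples, $y=\xi_0$ and $x_j=\xi_0+\xi_j$ for $j\le N$, with i.i.d. standardized $\xi_j$. The candidates are the $N$ one-regressor models, each with $\sigma^2(m)=1/2$.

**Uniform evaluation fails for exponential data.** Let the $\xi_j$ be centered unit exponentials and let $N=\lceil e^{2\sqrt n}\rceil$, so that the rate in (1) tends to zero. With probability tending to one, the first observation has $\xi_j\in[\sqrt{2n},\sqrt{2n}+1]$ for some $1\le j\le N$. The first such $j$ is independent of the other observations. For this $j$, the sample means of $x_j^2$, $x_jy$ and $y^2$ tend in probability to $4$, $1$ and $1$. The fitted coefficient tends to $1/4$, so GCV tends to $3/4$ while $\rho^2$ tends to $5/8$. Thus (1) is false for these data, whereas Theorem 3.4(iii) applies.

**The rate is attained.** Let the $\xi_j$ be Gaussian, with $N\to\infty$ and $\log N=o(n)$. If $\mathbf y$ is the response vector, model $j$ has
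$$\mathrm{RSS}=\frac{|\mathbf y|^2Q_j}{Q_j+(|\mathbf y|+g_j)^2},$$
where $\mathbf y$, the $Q_j\sim\chi^2_{n-1}$ and the $g_j\sim N(0,1)$ are independent. With probability tending to one, $\min_jQ_j\le n-c\sqrt{n\log N}$, and hence $\mathrm{GCV}(\hat m_n)\le1/2-c'b_n$. Since $\rho^2(\hat m_n)\ge1/2$, the second rate in Theorem 3.4(iii) cannot be improved.

**Condition (Q) does not suffice near saturation.** Let $n-|m|=\lceil\sqrt n\rceil$. With probability $1/n$, let $(y,x_m)=(\pm n^{1/4},0)$ with a random sign. Otherwise let its coordinates be independent centered Gaussians, with variances $1+o(1)$ chosen to make the overall covariance $I$. Conditioning on the two cases shows that (Q) holds with a fixed $K$. With probability tending to $1/e$, the sample has exactly one exceptional point. That point does not affect the fit, but it adds $\sqrt n$ to RSS. On this event $\delta_\rho(m)\to0$ and $\delta_v(m)\to0$, while $\delta_G(m)\to1$.

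### 4.2. Discussion

The first example shows that evaluation and selection need different assumptions. The third shows that the constants in Theorem 3.2 must depend on $r$. We have not determined the best dependence. Also, unlike the Gaussian bounds, ours do not come with numerical constants.

## Appendix: Proofs

### A.1. Auxiliary results

Fix $m$. Let $w_1,\dots,w_n$ be the standardized observations and $e$ the first unit vector. Put
$$d=|m|+1,\qquad k=n-d,\qquad\alpha=k/n,\qquad s_t=n-t+k.$$
Then $k\ge(n-|m|)/2$, $\sum_ts_t^{-3/2}\le Ck^{-1/2}$ and $\sum_ts_t^{-2}\le2/k$. We write $E_{t-1}$ and $P_{t-1}$ for conditioning on $w_1,\dots,w_{t-1}$.

We study $S_t=\sum_{i\le t}\chi_iw_iw_i'$, where the $\chi_t\in\{0,1\}$ are adapted and $P_{t-1}(\chi_t=0)\le q$. There are two cases.

* **Case H:** (HW) holds and $q=0$. We enlarge $K$ so that (Q) holds too.
* **Case Q:** (Q) holds, $|m|\le rn$ and $q=\epsilon^2$. Here $k$ and all $s_t$ are of order $n$.

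Constants depend only on $K$, and in Case Q also on $r$. It suffices to prove the theorems with $C\epsilon$ in place of $\epsilon$. We may thus assume that $\epsilon$ is sufficiently small and $k\epsilon^2$ sufficiently large. "With high probability" means outside an event of probability at most $C\exp[-ck\epsilon^2]$.

By (Q), $E(w'Bw)^2\le(1+K)(\operatorname{tr}B)^2$ for $B\succeq0$. We also use Freedman's (1975) inequality. If martingale differences satisfy $|X_t|\le b$ and $\sum_tE_{t-1}X_t^2\le V$, then
$$P\Big(\max_j\Big|\sum_{t\le j}X_t\Big|>x\Big)\le2\exp[-cx^2/(V+bx)]. \tag{3}$$
The martingale form of Bernstein's inequality gives (3), with $V=\sum b_t^2$ and $b=\max b_t$, if instead $E_{t-1}\exp(|X_t|/b_t)\le2$ for constants $b_t$. We then say that $X_t$ has conditional $\psi_1$-norm at most $b_t$.

**A decreasing penalty.** For a parameter $\kappa>0$, define
$$
a=\frac{\kappa}{\kappa+d},\qquad\phi=\frac d\kappa=\frac1a-1,\qquad\lambda_t=\kappa-ta=a(\kappa+d-t),\qquad\omega_t=\lambda_t+ak,
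$$
and, where the inverse exists,
$$G_t=(S_t+\lambda_tI)^{-1},\qquad\Delta_t=\omega_t(\operatorname{tr}G_t-\phi).$$
Thus $G_0=I/\kappa$ and $\Delta_0=0$. At $\kappa=k$ we have $G_n=S_n^{-1}$.

All quantities are evaluated at a point $\kappa_0\in\{k/2,k\}$. We track values and first derivatives together, by writing
$$\dot f=k\,\partial_\kappa f(\kappa_0),\qquad|f|_*=|f(\kappa_0)|+|\dot f|.$$
Then $|fg|_*\le|f|_*|g|_*$. Expectations and (3) are applied to $f$ and $\dot f$ separately. The $\chi_t$ do not depend on $\kappa$. Direct calculation gives
$$
\alpha/2\le a\le\alpha,\quad|\dot a|\le2a,\quad|\lambda_t|_*\le4\alpha s_t,\quad\omega_t\ge\alpha s_t/4,\quad|\dot\omega_t|\le4\omega_t.
$$

Put $\pi_0=1/(16(1+K))$ and $\eta=\pi_0^2/864$. Call step $t$ *regular* if $S_{t-1}+\lambda_tI\succeq\eta\alpha s_tI$ at $\kappa_0$. At such a step we abbreviate
$$S=S_{t-1},\quad G=G_{t-1},\quad H=(S+\lambda_tI)^{-1},\quad w=w_t,\quad s=s_t,\quad D=1+w'Hw.$$
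Then
$$
\|H\|\le\frac{C}{\alpha s},\qquad H-G=aHG,\qquad G\preceq H\preceq2G,\qquad G_t=H-\chi_t\frac{Hww'H}{D}. \tag{4}
$$
Since $\dot H=-\dot\lambda_tH^2$, differentiation multiplies $H$ by a function of $S$ with bounded norm. The same is true of $G$. Consequently, for vectors $u,u_1$ that do not depend on $\kappa$,
$$|1/D|_*\le C/D,\qquad|u'Hu_1|_*^2\le C(u'Hu)(u_1'Hu_1). \tag{5}$$

Call a regular step *good* if $|\Delta_{t-1}|_*\le c_1k$. At a good step, $|\operatorname{tr}G-\phi|_*\le C|\Delta_{t-1}|_*/(\alpha s)$, so $\operatorname{tr}G\le C/\alpha$ and $|\operatorname{tr}(H-G)|_*\le C/(\alpha s)$. We fix $c_1\le1$ so small that
$$\alpha\,|1+\operatorname{tr}H-1/a|_*\le C(1+|\Delta_{t-1}|_*)/s\le1/2. \tag{6}$$
It follows that $1/(2\alpha)\le1+\operatorname{tr}H\le3/\alpha$ and $\|H\|_F^2\le C/(\alpha^2s)$.

Below, $\|Y\|_2$ and $\|Y\|_{\psi_1}$ denote the conditional $L_2$- and $\psi_1$-norms of $|Y|_*$.

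**Lemma A.1.** *At a good step, suppose that $|Y|_*\le\beta sD$ and $\alpha\|Y\|_2\le\beta$ for some number $\beta$. Then*
$$\|Y/D\|_2\le C\beta,\qquad|E_{t-1}[Y/D]-aE_{t-1}Y|_*\le C\beta\big(s^{-1/2}+|\Delta_{t-1}|_*/s\big).$$
*In Case H, if also $\alpha\|Y\|_{\psi_1}\le\beta$, then $\|Y/D\|_{\psi_1}\le C\beta$.*

**Proof.** By (5),
$$|Y/D|_*\le C\alpha|Y|_*+C\beta s\,1\{D<1/(4\alpha)\}.$$
In Case Q the last term can be omitted, because $D\ge1$ and $\alpha\ge c$. In Case H, (HW) and the bounds after (6) give $P_{t-1}(D<1/(4\alpha))\le2e^{-cs}$. The indicator therefore has $\psi_1$-norm at most $C/s$. This proves both norm bounds.

By (Q) and (6), $\alpha\|D-1/a\|_2\le C(s^{-1/2}+|\Delta_{t-1}|_*/s)$. Now apply the Cauchy–Schwarz inequality to $Y/D-aY=a(Y/D)(1/a-D)$. □

**Lemma A.2.** *With high probability, $|\Delta_j|_*\le Ck\epsilon$ for all $j\le n$ such that steps $1,\dots,j$ are regular.*

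**Proof.** Consider a good step, and put $T=S-akI$ and $Y=1+w'TH^2w$. We have $\omega_tH=I-TH$, $\omega_{t-1}G=I-TG$ and $a\phi=1-a$. Hence (4) gives
$$\Delta_t-\Delta_{t-1}=\chi_t\frac YD+(1-\chi_t)-a(1+\operatorname{tr}THG). \tag{7}$$

We claim that
$$\alpha\big(1+\operatorname{tr}[(S+\alpha kI)H^2]\big)\le Ck/s. \tag{8}$$
Clearly $\alpha\le2k/s$ and $\alpha^2k\operatorname{tr}H^2\le Ck/s$, so only $\operatorname{tr}SH^2$ needs attention. If $t>d$, then $s\le2k$, and it suffices to use $\|SH\|=\|I-\lambda_tH\|\le C$. If $t\le d$, then $\lambda_{t-1}\ge\alpha s/8$, and $S$ has at least $d-t+1$ zero eigenvalues. Therefore
$$
\lambda_{t-1}\operatorname{tr}SG^2\le\lambda_{t-1}\operatorname{tr}G-(d-t+1)=(t-1)a+\frac{\lambda_{t-1}}{\omega_{t-1}}\Delta_{t-1}\le2k.
$$
Since $\operatorname{tr}SH^2\le4\operatorname{tr}SG^2$, this proves (8).

Next, $|Y|_*\le1+Cw'(S+\alpha kI)H^2w\le CD$. By (8), Lemma A.1 applies with $\beta=Ck/s$. Again by (8),
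$$|aE_{t-1}Y-a(1+\operatorname{tr}THG)|_*=|a^2\operatorname{tr}TH^2G|_*\le Ck/s^2.$$
Thus the conditional mean of (7) is bounded in $|\cdot|_*$ by
$$C\big(ks^{-3/2}+ks^{-2}|\Delta_{t-1}|_*+q\big).$$
The centered increment is bounded by $C$ and has conditional second moment at most $C(k^2/s^2+q)$. Note that $nq\le Ck\epsilon^2$ in both cases.

Set the centered increment to zero at steps that are not good. By (3), all its partial sums are at most $k\epsilon$ with high probability. On this event, as long as steps $1,\dots,j$ are good,
$$|\Delta_j|_*\le Ck\epsilon+C\sum_{t\le j}ks_t^{-2}|\Delta_{t-1}|_*.$$
Since $\sum_tks_t^{-2}\le2$, Gronwall's inequality gives $|\Delta_j|_*\le Ck\epsilon\le c_1k$. So step $j+1$ is good if it is regular, and induction completes the proof. □

**Lemma A.3.** *For $\kappa_0=k$, all steps are regular with high probability.*

**Proof.** First take $\kappa_0=k/2$ and $t_1=\lfloor d+k/2-4\eta k\rfloor$. For $t\le t_1$, the number $\ell=d+k/2-t$ is at least $4\eta k$. Hence $s_t=\ell+3k/2\le\ell/(2\eta)$ and $\lambda_t\ge\alpha\ell/2\ge\eta\alpha s_t$. These steps are therefore regular. By Lemma A.2, with high probability,
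$$S_t+\mu I\succ0,\qquad\operatorname{tr}(S_t+\mu I)^{-1}\le\Phi:=3/\alpha \tag{9}$$
holds at $t=t_1$ with $\mu=\lambda_{t_1}\le8\eta\alpha k$.

We now decrease $\mu$ while preserving (9). Suppose that (9) holds at time $t-1$. Put $\gamma=\pi_0/(6\Phi)$ and $A=(S_{t-1}+(\mu-\gamma)I)^{-1}$. As $\gamma\le1/(2\Phi)$, we have
$$A\succ0,\qquad\operatorname{tr}A\le2\Phi,\qquad\operatorname{tr}A\le\Phi+\gamma\operatorname{tr}A^2.$$
Call the step a success if $w_t'A^2w_t\ge\frac12\operatorname{tr}A^2$, $w_t'Aw_t\le2\Phi/\pi_0$ and $\chi_t=1$. By the Paley–Zygmund and Markov inequalities, a success has conditional probability at least $4\pi_0-\pi_0-q\ge2\pi_0$. At a success, adding $w_tw_t'$ lowers the trace of the inverse by
$$\frac{w_t'A^2w_t}{1+w_t'Aw_t}\ge\gamma\operatorname{tr}A^2.$$
Thus (9) holds at time $t$ with $\mu-\gamma$ in place of $\mu$. At other steps it holds with $\mu$ unchanged.

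There are at least $k/4$ steps from $t_1$ to $t_2=\lfloor n-k/4\rfloor$. By (3), at least $\pi_0k/4$ of them are successes, except with probability $2e^{-ck}$. Then $\mu$ falls by at least $12\eta\alpha k$, so $S_{t_2}\succeq4\eta\alpha kI$.

Now take $\kappa_0=k$, so that $\lambda_t=\alpha(n-t)\ge0$. Steps $t\le t_2$ are regular because $\lambda_t\ge\alpha s_t/5$. Later steps are regular because $S_{t-1}\succeq S_{t_2}$ and $s_t\le2k$. □

From now on $\kappa_0=k$. Define $L_t(u)=n|w_t'Hu|_*$ at regular steps, and $L_t(u)=0$ otherwise.

**Proposition A.4.** *In Case Q, assume in addition that $\chi_tL_t(e)^2\le C/\epsilon$ for all $t$. Then, in both cases and with high probability, all steps are regular, $\max_t|\Delta_t|_*\le Ck\epsilon$, and*
$$S_n\succeq\eta\frac{k^2}{n}I,\qquad|k\,e'S_n^{-1}e-1|\le C\epsilon,\qquad\Big|\frac{k^3}{n}e'S_n^{-2}e-1\Big|\le C\epsilon. \tag{10}$$

**Proof.** The first two assertions are Lemmas A.3 and A.2. The bound on $S_n$ follows from regularity of step $n$.

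Consider a regular step with $|\Delta_{t-1}|_*\le Ck\epsilon$. Let $u$ be a unit vector, and suppose that $u'Gu$ and $e'Ge$ are at most $C/k$. For $Y=(w'Hu)(w'He)$, (4) gives
$$u'G_te-u'G_{t-1}e=a\,u'HGe-\chi_tY/D. \tag{11}$$
By (5), $|Y|_*\le CD/k$. By (Q), $\|Y\|_2\le C|Hu||He|\le C/(\alpha sk)$. In Case H, (HW) for matrices of rank one gives the same bound on $\|Y\|_{\psi_1}$. Also,
$$|aE_{t-1}Y-a\,u'HGe|_*=|a^2u'H^2Ge|_*\le C/(ks^2).$$
Lemma A.1 with $\beta=C/(ks)$ now yields
$$
\|Y/D\|_2\le\frac C{ks},\qquad|E_{t-1}[Y/D]-a\,u'HGe|_*\le\frac C{ks}\Big(s^{-1/2}+\frac{k\epsilon}s\Big). \tag{12}
$$

Take $u=e$, and retain only the regular steps with $|\Delta_{t-1}|_*\le Ck\epsilon$ and $e'Ge\le2/k$. This restriction is predictable. By the Cauchy–Schwarz inequality, the factor $\chi_t$ changes the conditional mean of (11) by at most $C\sqrt q/(ks)$. With (12), the norms of the conditional means sum to at most $C\epsilon/k$.

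In Case H, the centered increments have conditional $\psi_1$-norms at most $C/(ks_t)$. In Case Q, they are bounded by $C/(\epsilon n^2)$ and have conditional second moments at most $C/n^4$. In either case, (3) bounds all their partial sums by $\epsilon/k$ with high probability.

Since $e'G_0e=1/\kappa$, induction shows that with high probability every step is retained and $|e'G_ne-1/\kappa|_*\le C\epsilon/k$. As $\lambda_n=0$ and $\dot\lambda_n=k^2/n$, the value and the derivative give the last two bounds in (10). □

The remaining two lemmas concern Case Q. We construct indicators $\chi_t$ that set aside a few observations. This is a device of the proof only.

**The screening rule.** At a regular step, let $\tilde w_t\in\mathbb R^{3d}$ stack the vectors $w_t$, $nHw_t$ and $n\dot Hw_t$, each divided by a constant $C_0$. At other steps, replace the last two blocks by zero. By (4), we can choose $C_0$ so that the predictable linear map $w_t\mapsto\tilde w_t$ has norm at most one. Starting from $\tau_0=12n$, define recursively
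$$
U_t=\Big(\tau_tI-\sum_{i\le t}\chi_i\tilde w_i\tilde w_i'\Big)^{-1},\qquad
\zeta_t=\frac{\tilde w_t'U_{t-1}^3\tilde w_t}{\operatorname{tr}U_{t-1}^3},\qquad
\tau_t=\tau_{t-1}+24\chi_t\zeta_t,
$$
where $\chi_t=1$ if and only if
$$\tilde w_t'U_{t-1}\tilde w_t\le1/2,\qquad\zeta_t\le C_1/\epsilon,\qquad L_t(e)^2\le C_1/\epsilon. \tag{13}$$
Let $\mathcal J=\{t:\chi_t=0\}$. The rule depends on the past only through the accepted observations and their indices.

**Lemma A.5.** *For a sufficiently large constant $C_1$, the rule is well defined and $P_{t-1}(\chi_t=0)\le\epsilon^2$. With high probability,*
$$\#\mathcal J\le2n\epsilon^2,\qquad\|S_n\|\le Cn,\qquad\sup_{|u|=1}\sum_t\chi_tL_t(u)^2\le Cn. \tag{14}$$

**Proof.** We show by induction that $U_t\succ0$ and $\operatorname{tr}U_t^2\le1/(48n)$. This holds at $t=0$, and a rejection changes nothing. At an acceptance, put $U=U_{t-1}$, $\gamma=24\zeta_t$ and $V=(U^{-1}+\gamma I)^{-1}$. Since $n\epsilon^2$ is large, $\gamma\|U\|\le1$. Hence $U/2\preceq V\preceq U$, these matrices commute, and
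$$\operatorname{tr}U^2-\operatorname{tr}V^2\ge2\gamma\operatorname{tr}V^3\ge6\tilde w_t'U^3\tilde w_t.$$
With $\theta=\tilde w_t'V\tilde w_t\le1/2$, we have $U_t=V+V\tilde w_t\tilde w_t'V/(1-\theta)\succ0$. Since $(\tilde w_t'V^2\tilde w_t)^2\le\theta\,\tilde w_t'V^3\tilde w_t$, it follows that
$$\operatorname{tr}U_t^2\le\operatorname{tr}V^2+6\tilde w_t'V^3\tilde w_t\le\operatorname{tr}U^2.$$
This completes the induction. In particular, $\operatorname{tr}U_t\le1/4$.

By (Q), $\tilde w_t'U_{t-1}\tilde w_t$ has conditional mean at most $1/4$ and conditional variance at most $K/(48n)$. Moreover, $E_{t-1}\zeta_t\le1$, $E_{t-1}\zeta_t^2\le1+K$ and $E_{t-1}L_t(u)^4\le C$ for unit $u$. So each condition in (13) fails with conditional probability at most $\epsilon^2/3$ if $C_1$ is large.

By (3), with high probability $\#\mathcal J\le2n\epsilon^2$ and $\sum_t\chi_t\zeta_t\le2n$. Then $\|\sum_t\chi_t\tilde w_t\tilde w_t'\|\le\tau_n\le60n$. The three diagonal blocks of this matrix give the rest of (14). □

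For $J\subseteq\{1,\dots,n\}$, let $\mathcal V_J$ be the span of the vectors $w_t-v_te$, $t\in J$. This space is orthogonal to $e$.

**Lemma A.6.** *With high probability, every $u\in\mathcal V_{\mathcal J}$ satisfies*
$$|u'S_n^{-1}e|\le C\sqrt\epsilon\,|u|/n,\qquad|u'S_n^{-2}e|\le C\sqrt\epsilon\,|u|/n^2.$$

**Proof.** For a unit vector $u\perp e$, put $Z_t(u)=n^2(w'Hu)(w'He)/D$ at regular steps, and $Z_t(u)=0$ otherwise. Let
$$I_t(u)=1\{L_t(u)>\epsilon^{-3/4}\},\qquad Z_t^\circ(u)=\chi_t(1-I_t(u))Z_t(u).$$
Let $\bar Z_t(u)$ be the integral of $Z_t^\circ(u)$ over $w_t$, with $u$ and the past held fixed. Since $|Z_t(u)|_*\le CL_t(u)L_t(e)$, we have for every past
$$|Z_t^\circ(u)|_*\le C\epsilon^{-5/4},\qquad E_{t-1}|Z_t(u)|_*^2\le C,\qquad E_{t-1}I_t(u)\le C\epsilon^3. \tag{15}$$

Work on the events of Proposition A.4 and Lemma A.5. In Case Q, regularity gives $\|G\|\le C/k$, so (12) holds for all unit $u$. By (12), (15) and the Cauchy–Schwarz inequality,
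$$|n^2a\,u'HGe-\bar Z_t(u)|_*\le C\epsilon\qquad\text{for all }t\text{ and }u.$$
Sum (11) over $t$, and use $u'G_0e=0$, $|\bar Z_t(u)|_*\le C$ and $\#\mathcal J\le2n\epsilon^2$. This gives
$$n^2|u'G_ne|_*\le Cn\epsilon+|M(u)|_*+\sum_{t\notin\mathcal J}I_t(u)|Z_t(u)|_*,$$
where $M(u)=\sum_{t\notin\mathcal J}(Z_t^\circ(u)-\bar Z_t(u))$. Put $N(u)=\sum_{t\notin\mathcal J}I_t(u)$. Bounding the last sum by (13), (14) and the Cauchy–Schwarz inequality, we obtain, simultaneously for all unit $u\perp e$,
$$n^2|u'G_ne|_*\le Cn\epsilon+|M(u)|_*+C\sqrt{nN(u)/\epsilon}. \tag{16}$$

We must bound $M(u)$ and $N(u)$ for vectors $u$ that depend on the sample. Fix a non-random set $J$ with $\#J\le2n\epsilon^2$. Run a second procedure that rejects all $t\in J$ and follows (13) at all other steps. Define $M^J(u)$ and $N^J(u)$ from this procedure, summing over $t\notin J$. The second procedure does not depend on $(w_t)_{t\in J}$. On the event $\mathcal J=J$, it coincides with the first, by induction on $t$.

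Condition on $(w_t)_{t\in J}$, and choose a $1/2$-net of the unit sphere of $\mathcal V_J$ with at most $5^{\#J}$ points. For each net point $u$, $M^J(u)$ is a sum of martingale differences, and (15) holds at the steps $t\notin J$. By (3),
$$P\big(|M^J(u)|_*>n\sqrt\epsilon\big)\le4\exp[-cn\epsilon^{7/4}]\le4\epsilon^{7n\epsilon^2},$$
because $\epsilon$ is small. With $j=\lceil14n\epsilon^2\rceil$, we also have
$$P\big(N^J(u)\ge j\big)\le\binom nj(C\epsilon^3)^j\le(C'\epsilon)^j\le\epsilon^{7n\epsilon^2}.$$
The number of pairs $(J,u)$ is at most $(7/\epsilon^2)^{2n\epsilon^2}\le\epsilon^{-6n\epsilon^2}$. So, with high probability, neither event occurs for any pair.

Taking $J=\mathcal J$ in (16), we get $|u'G_ne|_*\le C\sqrt\epsilon/n$ on the net in $\mathcal V_{\mathcal J}$. The left side is a seminorm in $u$, so twice this bound holds on the whole unit sphere. Finally, $G_n=S_n^{-1}$ and $\dot G_n=-(k^2/n)S_n^{-2}$. □

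### A.2. Proofs of main results

Let $\hat S=\sum_{t=1}^nw_tw_t'$ be the matrix of the full sample. The residuals $y-x_m'\theta$ are exactly the variables $\sigma(m)w'h$ with $e'h=1$. If $\hat S\succ0$, least squares therefore corresponds to
$$h=F\hat S^{-1}e,\qquad F=\frac1{e'\hat S^{-1}e}=\min_{e'g=1}g'\hat Sg.$$
We have $\mathrm{RSS}(m)=\sigma^2(m)F$ and $\rho^2(m)=\sigma^2(m)|h|^2$. Hence
$$1+\delta_G(m)=\frac F{k+1},\qquad1+\delta_\rho(m)=\frac{k+1}n|h|^2. \tag{17}$$
Define $h_0$ and $F_0$ in the same way from $S_n$. As $1/k\le\epsilon$, (10) implies
$$\Big|\frac{F_0}{k+1}-1\Big|\le C\epsilon,\qquad\Big|\frac{k+1}n|h_0|^2-1\Big|\le C\epsilon. \tag{18}$$

**Proof of Theorem 3.1.** In Case H we have $S_n=\hat S$. The result follows from Proposition A.4, (17) and (18). □

**Proof of Theorem 3.2.** Use the screening rule, and work on the events of Proposition A.4 and Lemmas A.5 and A.6. Then $cnI\preceq S_n\preceq CnI$. We restore the rejected observations and determine their effect.

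*Lower bound for GCV.* Put $g=h-h_0$. Since $e'g=0$ and $S_nh_0=F_0e$,
$$F\ge h'S_nh=F_0+g'S_ng\ge F_0+cn|g|^2. \tag{19}$$
With (17) and (18), this gives $\delta_G(m)\ge-C\epsilon$ and $|g|^2\le C(\epsilon+\delta_G(m)^+)$.

*Bounds for the prediction error.* We have $S_nh=Fe-\sum_{t\in\mathcal J}w_t(w_t'h)$. Thus $S_ng=\nu e+u$ for some real $\nu$ and some $u\in\mathcal V_{\mathcal J}$, with $|u|\le|S_ng|\le Cn|g|$. The condition $e'g=0$ and Lemma A.6 give
$$|\nu|=F_0|e'S_n^{-1}u|\le C\sqrt\epsilon\,|u|.$$
Using Lemma A.6 again,
$$|h_0'g|=F_0\,|\nu\,e'S_n^{-2}e+e'S_n^{-2}u|\le C\sqrt\epsilon\,|u|/n\le C\sqrt\epsilon\,|g|.$$
Since $|h|^2-|h_0|^2=2h_0'g+|g|^2$, we conclude that
$$-C\epsilon\le|h|^2-|h_0|^2\le C\epsilon+2|g|^2.$$
Together with (17), (18) and the bound on $|g|^2$, this gives $-C\epsilon\le\delta_\rho(m)\le C\epsilon+C\delta_G(m)^+$.

*Upper bound for GCV.* Let $\Pi$ be the orthogonal projection onto $\mathcal V_{\mathcal J}$. Lemma A.6 shows that $|\Pi h_0|\le C\sqrt\epsilon$. The vector $h_1=h_0-\Pi h_0$ satisfies $e'h_1=1$, and $w_t'h_1=v_t$ for $t\in\mathcal J$. Expanding as in (19), we obtain
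$$F\le h_1'\hat Sh_1\le F_0+Cn\epsilon+\sum_{t\in\mathcal J}v_t^2.$$
The variable $\min\{v^2,1/\epsilon\}$ has mean at least $1-\epsilon Ev^4$, and $Ev^4\le1+K$. By (3) and (14), with high probability,
$$\sum_{t\notin\mathcal J}v_t^2\ge\sum_{t=1}^n\min\{v_t^2,1/\epsilon\}-\frac{\#\mathcal J}\epsilon\ge n(1-C\epsilon).$$
Hence $\sum_{t\in\mathcal J}v_t^2\le n(\delta_v(m)+C\epsilon)$, and so $\delta_G(m)\le C\epsilon+C\delta_v(m)^+$. Rescaling $\epsilon$ gives (2). □

**Proof of Corollary 3.3.** We may take $\epsilon$ small. Let $m_0$ be a non-random minimizer of $\bar\rho^2$ over $\mathcal M$. By (Q) and Chebyshev's inequality, $P(\delta_v(m_0)>\epsilon)\le K/(n\epsilon^2)$. Suppose that $\delta_v(m_0)\le\epsilon$ and that (2) holds for all $m\in\mathcal M$. Then
$$
(1-\epsilon)\bar\rho^2(\hat m)\le\mathrm{GCV}(\hat m)\le\mathrm{GCV}(m_0)\le(1+C\epsilon)\bar\rho^2(m_0)\le(1+C\epsilon)\bar\rho^2(\hat m).
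$$
Thus $|\delta_G(\hat m)|\le C\epsilon$ and $\bar\rho^2(\hat m)\le(1+C\epsilon)\bar\rho^2(m_0)$. The second half of (2) now gives $|\delta_\rho(\hat m)|\le C\epsilon$. It also gives $\rho^2(m)\ge(1-\epsilon)\bar\rho^2(m_0)$ for every $m\in\mathcal M$. Both claims follow from a union bound and a rescaling of $\epsilon$. □

**Proof of Theorem 3.4.** Take $\epsilon=Ab_n$ with $A$ fixed, so that $\epsilon\le1/2$ for large $n$. The exceptional probabilities in Theorem 3.1 or 3.2, summed over $\mathcal M_n$, are at most $C(\#\mathcal M_n+1)^{1-cA^2}$. This tends to zero as $A\to\infty$, uniformly in $n$. Parts (i) and (ii) follow because
$$\frac{\mathrm{GCV}(m)}{\rho^2(m)}-1=\frac{\delta_G(m)-\delta_\rho(m)}{1+\delta_\rho(m)}.$$
Under (HW), part (iii) follows from (i) by comparing $\hat m_n$ with a minimizer of $\rho^2$. Under (Q), it follows from Corollary 3.3, since $1/(n\epsilon^2)\le1/(A^2\log2)$. □
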